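# A Theory of Profit-Optimal LLM Families

Claude

*Autonomous unpublished manuscript*

## Abstract

Large language models (LLMs) are released in families of several sizes, but scaling theory mostly prescribes one model at a time. We ask how many models a profit-maximizing firm should train and how far apart they should be. We extend the model of Hao and Merrill (2026), in which every consumer has a quality threshold, by letting the firm route each consumer to the smallest adequate model. Under Chinchilla scaling, optimal families obey a *spacing law* that involves neither prices nor the demand distribution. In a large family, a model heavily overtrained by a factor $z$ has a next-larger sibling about $\exp(2z^{-\alpha})$ times its size, where $\alpha$ is the scaling exponent. For power-law demand, we determine the optimal number of models up to an error of the order of its square root. It grows as roughly the $0.19$th power of market size, and only doubly logarithmically in hardware efficiency. Leontief scaling or a cap on data raises the exponent to $1/2$. Finally, training tokens grow sublinearly with size among the overtrained members of a family, at a rate that reveals the curvature of demand.

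## 1 Introduction

Scaling laws tell a developer how to divide a training budget between parameters and data (Hoffmann et al., 2022), and how to adjust this division for inference costs (Sardana et al., 2024). Hao and Merrill (2026) make the budget itself a choice. Their firm trains one LLM and sells its tokens to consumers, each of whom needs some minimum quality.

That model contains a reason to train more than one LLM. Inference cost is proportional to model size, so serving an undemanding consumer with the flagship wastes compute. A smaller sibling avoids the waste, but it has to be trained. It also takes traffic from its neighbor, which then has fewer tokens over which to amortize its own training. The number of models, their sizes and their data budgets must therefore be chosen together.

In this paper, we characterize this joint choice. Section 2 states the problem, and Section 3 derives the conditions that an optimal family must meet.

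Our main result, in Section 4, concerns spacing. Write reducible loss as $An^{-\alpha}+Bd^{-\beta}$ for $n$ parameters and $d$ training tokens. Among the overtrained members of a large optimal family,

$$\text{loss gap between neighbors}\;\approx\;2\beta Bd^{-\beta}.$$

We prove this for each such member individually, with an error bound that is uniform over market sizes, compute prices and a broad class of demand distributions.

Section 5 counts the models. With market size $1/\delta$, hardware efficiency $E$ and demand exponent $\gamma$, the optimal number is

$$K^*\approx I+\frac{\ln\ln E}{\ln(1+\alpha\gamma+\alpha/\beta)},\qquad I=\Theta\big(\delta^{-\beta/(1+2\beta)}\big).$$

Section 6 shows that the exponent $\beta/(1+2\beta)$ depends on the firm's ability to substitute data for parameters. Sections 7 and 8 compare the results with released families and discuss our assumptions.

## 2 Setup: LLM Families and Profit Maximization

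### 2.1 Consumer Behavior

Following Hao and Merrill, a service of quality $q$ can sell $t$ tokens at price $\omega f(q)-\delta t$. Here $f(q)$ is the mass of consumers whose threshold lies in $[1,q]$. Demand at every price is proportional to $1/\delta$, which we call the *market size*.

We work with log-quality $x=\ln q$ and write

$$F(x)=f(e^x)=\int_0^x g,$$

where the threshold density $g$ is positive and continuous. Demand is *regular* if $\ln g$ is $\Gamma$-Lipschitz for some $\Gamma$. Hao and Merrill's linking functions $f_\gamma(q)=(1-q^{-\gamma})/\gamma$ and $f_0(q)=\ln q$ correspond to $g(x)=e^{-\gamma x}$, so all of them are regular.

### 2.2 LLM Scaling

Quality is the inverse of reducible Chinchilla loss:

$$q=1/\ell,\qquad \ell(n,d)=An^{-\alpha}+Bd^{-\beta},\qquad 0<\alpha,\beta<1.$$

A model is determined by its log-quality $x$ and its *data share* $s=Bd^{-\beta}/\ell\in(0,1)$:

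$$n=N(x)(1-s)^{-1/\alpha},\qquad d=D(x)s^{-1/\beta},\tag{1}$$

where $N(x)=(Ae^x)^{1/\alpha}$ and $D(x)=(Be^x)^{1/\beta}$. We measure overtraining by

$$\zeta=\frac{\beta Bd^{-\beta}}{\alpha An^{-\alpha}}=\frac{\beta s}{\alpha(1-s)}.$$

A compute-optimal model has $\zeta=1$. When $\alpha=\beta$, a model with $z$ times the compute-optimal number of tokens per parameter has $\zeta=z^{-\alpha}$.

### 2.3 Profit Maximization Problem

A *family* consists of $K$ models $(n_i,d_i)$ with log-qualities $0<x_1<\dots<x_K=X$. We set $x_0=0$, $\ell_i=e^{-x_i}$ and $w_i=x_i-x_{i-1}$, and call $[x_{i-1},x_i]$ the *cell* of model $i$.

The firm sells a single service, which satisfies every consumer whose log-threshold is at most $X$. Tokens are spread evenly over these consumers, $\lambda=t/F(X)$ per unit mass. Each consumer is routed to the first adequate model, so model $i$ generates

$$\tau_i=\lambda\big(F(x_i)-F(x_{i-1})\big)$$

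tokens. The firm chooses $t\ge0$, $K$ and the models to maximize

$$\pi=t\big(\omega F(X)-\delta t\big)-\frac1E\sum_{i=1}^K(6n_id_i+2n_i\tau_i).\tag{2}$$

For $K=1$ this is Hao and Merrill's profit function. They analyze it under a Leontief idealization of the scaling law, to which we return in Section 6.

Revenue depends only on $X$ and $\lambda$. Hence a profit-optimal family is *efficient*: it uses the fewest FLOPs among all families, of any cardinality, with the same $X$ and $\lambda$.

**Related Approaches.** Sardana et al. (2024) optimize one model for a given quality and inference volume. Their problem is the subject of Lemma 1. Huang et al. (2026) let competing firms design portfolios from a fixed list of products under logit demand. In their model every product has the same data share, whereas here the number of products is unrestricted and data shares vary across the family. Mussa and Rosen (1978) and Bergemann et al. (2026) study menus as a means of price discrimination. Work on routing usually takes the available models as given (Šakota et al., 2023; Mahmood, 2026).

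Mathematically, efficiency is an assortment problem with one-way substitution (Pentico, 2008). The idea of describing an optimum by a local cell width comes from quantization theory (Bennett, 1948) and logistics (Newell, 1971). Closest in spirit are Bouchitté et al. (2011), who find the asymptotics of location problems in which a facility's cost depends on the mass it serves. We need finite error bounds for individual cells, and we also need to treat a sparse regime where the continuum approximation fails. Our proofs are self-contained.

## 3 Behavior of Profit-Maximizing Firms

We first optimize each model for its own traffic, which leaves only the qualities to be chosen. Throughout,

$$r=\frac{\beta}{1+\beta},\qquad \nu=\frac{\beta}{1+2\beta},\qquad \kappa=\frac1\alpha+\frac1\beta .$$

The letters $c,C$ denote positive constants that may change between lines, and $\asymp$ means equality up to such constants.

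Let $G(x,\tau)$ be the least value of $6nd+2n\tau$ among models of log-quality $x$. We call $u=\tau/(3D(x))$ the model's *load*.

**Lemma 1.** *The minimum is attained at the unique $s\in(0,\frac{\alpha}{\alpha+\beta}]$ with*

$$\beta u/\alpha=s^{-1/r}\big(1-(1+\beta/\alpha)s\big).\tag{3}$$

*At this design, $\zeta=6nd/(6nd+2n\tau)$, $\partial_\tau G=2n$ and $\partial_xG=6nd/(\beta s)$. Moreover,*

$$G(x,\tau)=2N(x)\tau+6N(x)D(x)J(u)$$

*for a positive, increasing, concave function $J$. We have $s\asymp(1+u)^{-r}$ and $J(u)\asymp(1+u)^{1-r}$. As $u\to\infty$,*

$$s=(\beta u/\alpha)^{-r}\big(1+O(u^{-r})\big),\qquad J(u)=\tfrac1r(\beta u/\alpha)^{1-r}\big(1+O(u^{-r})\big).\tag{4}$$

*Proof.* By (1), the cost is $6ND(1-s)^{-1/\alpha}(s^{-1/\beta}+u)$. Its derivative in $s$ has the sign of the left side of (3) minus the right side. The right side falls from $\infty$ to $0$ on the stated interval, with negative derivative, and is negative afterwards. So the minimizer is unique and smooth in $u$.

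Equation (3) rearranges to $1+\tau/(3d)=1/\zeta$. The envelope theorem gives $\partial_\tau G=2n$ and $\partial_xG=6nd\kappa+2n\tau/\alpha=6nd/(\beta s)$. Finally,

$$J(u)=\min_s\Big[(1-s)^{-1/\alpha}s^{-1/\beta}+\big((1-s)^{-1/\alpha}-1\big)u\Big]$$

is a minimum of increasing affine functions, and $J(0)>0$. Substituting (3) gives $J=(1+1/\beta)s^{-1/\beta}(1+O(s))$. The estimates follow from this and (3). ∎

An efficient family cannot gain by shifting a model, splitting a cell or merging two cells. To state the consequences, let $u_i$ be the load of model $i$, and define the *load density*

$$\Lambda(x)=\frac{\lambda g(x)}{3D(x)}.$$

**Lemma 2.** *Every efficient family satisfies the following.*

1. *(Shift) For $i<K$,*
$$\frac{n_{i+1}}{n_i}=1+\frac{s_i^{-1/r}}{\beta\Lambda(x_i)}.$$
2. *(Split) For $x_{i-1}<y<x_i$ and $u=\lambda(F(y)-F(x_{i-1}))/(3D(y))$,*
$$x_i-y\le\alpha J(u)/u.$$
3. *(Merge) For $i<K$ and $u=\tau_i/(3D(x_{i+1}))$, with $C$ depending only on $\alpha,\beta$,*
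$$\big(1+\min\{u,u_{i+1}\}\big)^{1-r}\le Cw_{i+1}(1+u).$$

*Proof.* For Shift, the derivative of total FLOPs in $x_i$ must vanish. By Lemma 1 it equals $6n_id_i/(\beta s_i)-2\lambda g(x_i)(n_{i+1}-n_i)$.

For Split, a new model at $y$ would generate $\tau=3D(y)u$ tokens at total cost $2N(y)\tau(1+J(u)/u)$. It would save $2n_i\tau\ge2N(x_i)\tau$. Hence $1+J(u)/u\ge e^{(x_i-y)/\alpha}$.

For Merge, raising $x$ by $w$ at fixed $s$ multiplies cost by at most $e^{\kappa w}$. Therefore

$$(1-\kappa w_{i+1})G(x_{i+1},\tau_i)\le G(x_i,\tau_i)\le G(x_{i+1},\tau_i+\tau_{i+1})-G(x_{i+1},\tau_{i+1}),$$

where the second inequality is efficiency. Dividing by $6N(x_{i+1})D(x_{i+1})$ gives

$$J(u)+J(u_{i+1})-J(u+u_{i+1})\le\kappa w_{i+1}(u+J(u)).$$

By concavity, the left side is at least $2J(m)-J(2m)$ with $m=\min\{u,u_{i+1}\}$. This quantity is at least $J(0)$, and by (4) it is asymptotic to $(2-2^{1-r})J(m)$. So it is at least $c(1+m)^{1-r}$. ∎

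## 4 Profit-Optimal Spacing Based on Overtraining

We now show that a model's own training recipe determines how far away its neighbors should be.

### 4.1 Arbitrary Demand

We begin with an exact lower bound.

**Theorem 1.** *For any demand, every efficient family satisfies $\zeta_i<1$ and*

$$\frac{n_{i+1}}{n_i}\ge\frac1{1-\zeta_i}\qquad(i<K).$$

*Proof.* Deleting model $i$ and sending its traffic to model $i+1$ cannot help, so $6n_id_i+2n_i\tau_i\le2n_{i+1}\tau_i$. By Lemma 1, $\zeta_i<1$ and the left side equals $2n_i\tau_i/(1-\zeta_i)$. ∎

Theorem 1 shows that closely spaced families must be overtrained. With $\alpha=\beta=0.3$, a model whose sibling is twice its size needs at least $2^{1/0.3}\approx10$ times the compute-optimal tokens per parameter.

### 4.2 Regular Demand

For small $\zeta_i$, Theorem 1 bounds the logarithmic gap below by about $\zeta_i$. Under regular demand, the optimal gap is asymptotically twice this bound. The proof is in Appendix A.

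**Theorem 2 (Spacing law).** *Let demand be regular. There is $s_0>0$ such that the following holds in every efficient family with $K\ge2$. If $s_i\le s_0$, then with $\varepsilon_i=\sqrt{s_i}+1/K$,*

$$\ell_{i-1}-\ell_i=2\beta Bd_i^{-\beta}\big(1+O(\varepsilon_i)\big),\tag{5}$$

$$\ln\frac{n_{i+1}}{n_i}=2\zeta_i\big(1+O(\varepsilon_i)\big)\quad\text{if }i<K,\tag{6}$$

$$d_i^{\,1+2\beta}=\frac{2\beta^2B^2}{3\alpha}\,\lambda g(x_i)e^{2x_i}\big(1+O(\varepsilon_i)\big).\tag{7}$$

*The threshold $s_0$ and the implied constants depend only on $\alpha$, $\beta$ and $\Gamma$.*

The leading terms in (5) and (6) contain neither $E$, $\omega$, $\delta$ nor $g$. They are also unaffected if inference FLOPs cost more than training FLOPs, since this amounts to rescaling $\lambda$. The hypothesis holds for every member when $X$ is fixed and $\lambda$ is large: the proof then gives $s_i\asymp\lambda^{-\nu}$ and $K\asymp\lambda^\nu$.

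The factor 2 has a simple reading. By Lemma 1, $\zeta_i$ is the share of the model's lifetime FLOPs spent on training. The average token is generated by a model half a gap larger than it needs. At the optimum, this waste equals the training bill.

Equation (7) is a scaling law within the family. For demand $f_\gamma$, we have $g(x_i)e^{2x_i}=e^{(2-\gamma)x_i}$ and $e^{x_i}=(1-s_i)n_i^\alpha/A$. Up to the same relative error,

$$d_i\propto n_i^{\alpha(2-\gamma)/(1+2\beta)}.\tag{8}$$

With $\alpha=\beta=0.3$, the exponent is $0.375$ at $\gamma=0$ and below $0.57$ for all $\gamma\ge-1$. Compute-optimal scaling would give exponent 1.

## 5 Profit-Optimal Family Size Based on Market Size and Hardware Efficiency

We next let the firm choose $X$ and $t$ as well. The following result holds uniformly in market size and hardware efficiency. The proof is in Appendix B.

**Theorem 3.** *Let $f=f_\gamma$ with $\gamma\ge-1$, and set*

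$$\eta=\frac{1+\beta\gamma}{1+2\beta}>0,\qquad R=1+\alpha\gamma+\frac\alpha\beta>1.$$

*There is $E_0$ such that, for all $E\ge E_0$ and $0<\delta\le1$, the profit (2) has a positive maximum. Every maximizer has $\lambda=\Theta(1/\delta)$, $X=\Theta(\ln E)$ and*

$$K^*=I+\frac{\ln\ln E}{\ln R}+O\big(\sqrt I\big),$$

*where*

$$I=\frac{1-e^{-\eta X}}{2\beta\eta}\left(\frac{2\beta^2\lambda}{3\alpha B^{1/\beta}}\right)^{\nu}=\Theta(\delta^{-\nu}).$$

*Both $E_0$ and the implied constants are independent of $E$ and $\delta$. If $\delta$ is held fixed, then also $n_{i+1}=\Theta(n_i^R)$ for all $i<K^*$.*

The two terms count two kinds of model. At low quality there are about $I$ closely spaced, overtrained models. Above them is a sparse ladder of models whose overtraining is bounded and whose sizes grow doubly exponentially.

In a fixed market, better hardware lengthens only the ladder, and $K^*=\log_R\ln E+O(1)$. With $\alpha=\beta$ and $\gamma=0$ we get $R=2$, so in the long run each additional model requires squaring $E$.

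## 6 Family Size in the Leontief and Data-Bound Regimes

Hao and Merrill work with Leontief scaling, and they also consider a limit on training data. Either assumption prevents unlimited overtraining, and this changes the exponent.

**Theorem 4.** *Fix $X$ and $g$. Suppose that either $q=\min\{n^\alpha/A,\,d^\beta/B\}$, or Chinchilla scaling holds with $d_i\le\bar D$ for a fixed $\bar D>D(X)$. Then efficient families have $K=\Theta(\sqrt\lambda)$ as $\lambda\to\infty$.*

*Proof.* Let $M(x)$ be the least size that can attain log-quality $x$. It is $N(x)$ in the first case and $(A/(e^{-x}-B\bar D^{-\beta}))^{1/\alpha}$ in the second. On $[0,X]$ we have $M'\asymp1$ and $g\asymp1$. Every model costs at least $c$ FLOPs to train, and a model of size $M(x)$ and log-quality $x$ can be trained with at most $C$.

For given qualities, the least total cost therefore exceeds $2\lambda\int_0^XMg$ by an amount of order

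$$K+\lambda\sum_iw_i^2\ \ge\ K+\lambda X^2/K.$$

Using $\lceil\sqrt\lambda\rceil$ equal cells makes the excess $O(\sqrt\lambda)$. So an efficient family has both $K=O(\sqrt\lambda)$ and $\lambda/K=O(\sqrt\lambda)$. ∎

This is the classical square-root rule for fixed setup costs (Newell, 1971). Under it, doubling the family takes 4 times the traffic. Under unconstrained Chinchilla scaling with $\beta=0.3$, it takes $2^{1/\nu}\approx40$ times the traffic, because extra traffic also pays for training each model longer. The Leontief idealization thus overstates the number of models by an unbounded factor.

## 7 Empirics: Spacing in Released Families

The table evaluates Theorem 1 and the leading term of (6) on four adjacent pairs. We use $\alpha=\beta=0.3$ and a compute-optimal ratio of 20 tokens per parameter. Sizes and token counts are the nominal published figures (Touvron et al., 2023; Grattafiori et al., 2024; Gemma Team, 2025; Yang et al., 2025).

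| Pair | Tokens (smaller model) | $z$ | Minimum size ratio | Spacing law | Actual ratio |
|---|---|---|---|---|---|
| LLaMA 6.7B, 13B | 1T | 7.5 | 2.2 | 3.0 | 1.9 |
| Llama 3 8B, 70B | 15T | 94 | 1.3 | 1.7 | 8.8 |
| Gemma 3 12B, 27B | 12T | 50 | 1.4 | 1.9 | 2.3 |
| Qwen3 8B, 14B | 36T | 225 | 1.2 | 1.5 | 1.8 |

Under this calibration, the first pair is too close to be efficient for any demand. The second is much wider than the law predicts, and the last two are within about 25% of it. The comparison is only illustrative. These families were not built to maximize (2), some use distillation, and $\varepsilon_i$ is not small at current scales.

Equation (8) also suggests a way to measure $\gamma$, for which Hao and Merrill have only a weak prior. Their break-even value $\gamma\approx-0.77$ corresponds to a within-family slope of $0.52$ for $\ln d$ against $\ln n$. Training all sizes on equally many tokens corresponds to $\gamma=2$, unless a data limit binds.

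## 8 Discussion: How Many Models Should a Firm Train?

In our model the answer grows very slowly: as roughly the fifth root of the market, and doubly logarithmically in hardware efficiency. This agrees qualitatively with the finding of Wang et al. (2026) that small rosters capture nearly all the gains from routing.

### 8.1 Key Assumptions

We assume that routing is free and correct, and that models are trained independently. We also extrapolate the Chinchilla law to heavy overtraining, where Sardana et al. (2024) find that standard fits overstate the benefit of data. Monopoly and linear demand enter only Theorem 3. The other results apply to any firm that minimizes the FLOPs needed to serve its traffic.

### 8.2 Future Work

Distillation and nested training (Godey and Artzi, 2026) make one member's cost depend on the others, and it would be useful to know how they change the factor 2. Explicit constants in Theorem 2 would allow a proper test on small families.

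## A Proof of the Spacing Law

Constants in this appendix depend only on $\alpha,\beta,\Gamma$. Define the *ideal width*

$$h(x)=2\beta\big(2\beta^2\Lambda(x)/\alpha\big)^{-\nu},\qquad\text{which solves}\qquad h=2\beta(\beta\Lambda h/\alpha)^{-r}.\tag{9}$$

In particular, $\Lambda h\asymp h^{-1/r}$. The logarithms of $g,N,D,\Lambda,h$ are Lipschitz, so each of these functions varies by a factor $e^{O(w)}$ on an interval of length $w$.

The *normalized length* of an interval is $\int dx/h(x)$ over it. Let $v_i$ be the normalized length of cell $i$. We will show that $v_i$ is close to 1 whenever $h(x_i)$ is below a sufficiently small constant.

**Step 1: Cells are not too wide.** We claim that in every efficient family, including those with $K=1$,

$$\min\{w_i,1\}\le Ch(\xi)\ \text{ for all }\xi\in[x_{i-1},x_i],\qquad u_i\le C\big(1+\Lambda(x_i)\big).\tag{10}$$

Let $b=\min\{w_i,1\}$. For the first claim we may assume $h(\xi)<b\le1$. Take a subinterval of the cell that has length $b$ and contains $\xi$, and apply Split at its midpoint $y$. Then $x_i-y\ge b/2$ and

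$$u\ge c\Lambda(\xi)b\ge ch(\xi)^{-1/r}\ge c.$$

Hence $b\le CJ(u)/u\le Cu^{-r}\le Ch(\xi)$.

The second claim is immediate if $w_i\le1$. Otherwise, Split at $y=x_i-1$ gives $J(u)/u\ge1/\alpha$, so $u\le C$. Since $u_i\le u+C\Lambda(x_i)$, the claim follows.

By Lemma 1 and (10), small $s_i$ forces large $u_i$, hence large $\Lambda(x_i)$, hence small $h(x_i)$. From now on, assume that $K\ge2$ and that $h=h(x_i)$ is small.

**Step 2: Cells are not too narrow.** Choose adjacent cells $j,j+1$, one of which is cell $i$. By (10), both have width $O(h)$. Let $b$ be the smaller width, and write $\Lambda=\Lambda(x_i)$. The two loads in Merge are of order $\Lambda w_j$ and $\Lambda w_{j+1}$, so

$$(1+\Lambda b)^{1-r}\le C(w_{j+1}+\Lambda w_jw_{j+1})\le Ch(1+\Lambda b).$$

Thus $1+\Lambda b\ge ch^{-1/r}\ge c\Lambda h$. As $\Lambda h$ is large, $b\ge ch$.

We now know that $v_i\asymp1$, and so $u_i=\Lambda hv_i(1+O(h))$. With (4) and (9), this gives

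$$v_i\asymp1,\qquad w_i=hv_i\big(1+O(h)\big),\qquad s_i=\frac{h}{2\beta}v_i^{-r}\big(1+O(h)\big).\tag{11}$$

**Step 3: Widths are correct on average.** Consider any interval $[y,x]$ with $h(x)$ small and normalized length $v\asymp1$, served by one model at $x$. Put $S=\lambda gNh^2/\alpha$, viewed as a function of $x$. By Lemma 1, the cost of this model exceeds $2\lambda\int_y^xNg$ by the sum of

$$2\lambda\int_y^x\big(N(x)-N(\xi)\big)g(\xi)\,d\xi=S(x)\big(v^2+O(h(x))\big)$$

and

$$6N(x)D(x)J(u)=S(x)\big(v^{1-r}/r+O(h(x))\big).$$

The second equality uses (4) and (9). We also have $\int_y^xS/h=S(x)(v+O(h(x)))$. The cost of the model is therefore

$$\int_y^x\Big[2\lambda Ng+\Big(1+\frac1r\Big)\frac Sh\Big]+S(x)\big(\psi(v)+O(h(x))\big),\tag{12}$$

where

$$\psi(v)=v\Big(v+\frac{v^{-r}}r-1-\frac1r\Big).$$

The factor in parentheses has positive second derivative, and it vanishes together with its first derivative at $v=1$. So $\psi(v)\asymp(v-1)^2$ on compact subsets of $(0,\infty)$.

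Return to $h=h(x_i)$. Take a block of $m=\min\{K,\lceil h^{-1/2}\rceil\}$ consecutive cells containing cell $i$. Applying (10) one cell at a time shows that the block lies within $O(\sqrt h)$ of $x_i$. The functions $h(\cdot)$ and $S$ vary by a factor of at most 2 there, and (11) applies to each cell of the block. Its total normalized length is thus $L\asymp m$.

Replace the block by $m'=\lceil L\rceil$ cells of equal normalized length, keeping its endpoints. This preserves $X$, $\lambda$ and the traffic of all other models. The new lengths satisfy $L/m'\asymp1$ and $|L/m'-1|\le1/m'$. The integrals in (12) have the same sum for both partitions, so efficiency gives

$$\sum_{j\in\text{block}}(v_j-1)^2\le C\Big(\frac1m+mh\Big)\le\frac Cm.\tag{13}$$

**Step 4: Each width is correct.** We claim that $|v_i-1|\le C/m$. If $m$ is below any fixed constant, this follows from $v_i\asymp1$. By (13), we may therefore assume that every $v_j$ in the block lies in a small fixed neighborhood of 1.

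Let $j,j+1$ belong to the block. Shift and (3) give

$$\frac{n_{j+1}}{n_j}-1=\frac{u_j}{\alpha\Lambda(x_j)}\big(1+O(h)\big)=\frac{w_j}\alpha+O(h^2).\tag{14}$$

On the other hand, (1) gives $\alpha\ln(n_{j+1}/n_j)=w_{j+1}+s_{j+1}-s_j+O(h^2)$. Hence

$$w_j+s_j=w_{j+1}+s_{j+1}+O(h^2).$$

Substitute (11) for both cells and use $h(x_{j+1})=h(x_j)(1+O(h))$. We obtain $\chi(v_j)=\chi(v_{j+1})+O(h)$, where $\chi(v)=v+v^{-r}/(2\beta)$. Since

$$\chi'(1)=1-\frac1{2(1+\beta)}>0,$$

it follows that $|v_{j+1}-v_j|\le Ch$.

By (13), some cell in the block has $|v_j-1|\le C/m$. Moving from that cell to cell $i$ adds at most $Cmh\le C/m$, which proves the claim. Thus there is a constant $h_0>0$ such that

$$|v_i-1|\le C\big(\sqrt{h(x_i)}+1/K\big)\qquad\text{whenever }h(x_i)\le h_0\text{ and }K\ge2.\tag{15}$$

**Step 5: Conclusion.** By (11) and (15), $h\asymp s_i$, and both $w_i$ and $2\beta s_i$ equal $h(1+O(\varepsilon_i))$. Equation (5) follows from $\ell_{i-1}-\ell_i=\ell_i(e^{w_i}-1)$ and $\ell_is_i=Bd_i^{-\beta}$. Equation (14) uses only Shift and (11) for cell $j$, so it holds for $j=i<K$ and gives (6). Finally, $d_i^{1+2\beta}=D(x_i)^{1+2\beta}s_i^{-1/\nu}$ by (1), and substituting (9) gives (7). ∎

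## B Proof of the Family Size Result

Constants may now depend on $\alpha,\beta,\gamma,A,B,\omega$, but not on $E$ or $\delta$.

**Step 1: Existence.** Let $\bar c$ be a family's average inference cost per token in dollars, which does not depend on $t$. Maximizing (2) over $t$ gives

$$2\delta t=(\omega F(X)-\bar c)_+,\qquad \pi=\frac{(\omega F(X)-\bar c)_+^2}{4\delta}-C_{\rm train},\tag{16}$$

where $C_{\rm train}=\sum_i6n_id_i/E$. In particular, $\delta\lambda\le\omega/2$.

Consider a single model with $s=1/2$ and log-quality $x'=(\ln E)/(2\kappa)$. It has $\bar c=O(E^{-1/2})$ and $C_{\rm train}=O(E^{-1/2})$. For large $E$, it earns positive profit at every $\delta\le1$.

Since $\gamma\ge-1$, we have $F(X)\le e^X$. Training the flagship takes at least $ce^{\kappa X}$ FLOPs with $\kappa>2$, and training any member takes at least $c$. For given $E$ and $\delta$, the choices with positive profit therefore have bounded $X,K,t,n_i,d_i$. If we allow empty cells, compactness yields a maximizer. It has no empty cell, since deleting an unused model raises profit.

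**Step 2: The flagship and the traffic.** Comparing a maximizer with the single model above, using (16) and $\delta\le1$, gives

$$F(X)\ge F(x')-CE^{-1/2}.$$

So either $X\ge x'-1$, or $ce^{-|\gamma|X}\le F(X+1)-F(X)\le CE^{-1/2}$. For large $E$, both cases imply $X\ge c\ln E$.

At fixed $\lambda$, revenue is $\lambda(\omega-\delta\lambda)F(X)^2$. The first-order condition in $X$ is

$$2E\lambda(\omega-\delta\lambda)F(X)g(X)=2\lambda g(X)n_K+\partial_xG(X,\tau_K).$$

Hence $N(X)\le n_K\le\omega EF(X)\le\omega Ee^X$. As $\alpha<1$, this gives $X\le C\ln E$.

To bound $\lambda$ below, fix $b>0$ with $2e^{-b/\alpha}\le e^{-b}/4$. For large $E$ we have $X-b\ge1$. The ratio $F(x)/(e^x-1)$ is nonincreasing because $g(x)/e^x$ is, so $F(X-b)\ge e^{-b}F(X)/2$.

A single model with log-quality $X-b$ and data share $s_K$ has per-token cost

$$2n_Ke^{-b/\alpha}/E\le\omega e^{-b}F(X)/4.$$

Its margin $\omega F(X-b)-\bar c$ is therefore at least $\omega e^{-b}F(X)/4$. It is cheaper to train than the optimal family, so by (16) the optimal family's margin is at least as large. This gives $\delta\lambda\ge\omega e^{-b}/8$, and hence $\lambda\asymp1/\delta$.

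**Step 3: The closely spaced models.** Let $\mu=\gamma+1/\beta>0$, so that $\eta=\nu\mu$ and $R=1+\alpha\mu$. Then

$$\Lambda(x)=\Lambda(0)e^{-\mu x},\qquad h(x)=h(0)e^{\eta x},\qquad I=\int_0^X\frac{dx}{h(x)}\asymp\frac1{h(0)}\asymp\delta^{-\nu}.$$

In particular, $I\ge c$. Take $h_0$ in (15) small enough that, by (10), any cell containing a point with $h\le h_0$ has width less than 1. Define $\bar x\in\mathbb R$ by $h(0)e^{\eta\bar x}=h_0$. Then $-C\le\bar x\le C\ln(2+I)$.

Let $k$ be the number of models with $x_i\le\bar x$. If $k\ge1$, then $w_1<1\le X$, so $K\ge2$. By (11) and (15),

$$\sum_{i\le k}|v_i-1|\le C+C\sum_{i\le k}\sqrt{h(x_i)}\le C+C\int_0^\infty\frac{dx}{\sqrt{h(x)}}=O(\sqrt I).$$

Also, $\sum_{i\le k}v_i=I-\int_{x_k}^Xdx/h$. The last integral vanishes if $k=K$. Otherwise either $\bar x<0$ or cell $k+1$ contains $\bar x$. In both cases $x_k\ge\bar x-1$, so the integral is $O(1)$. We conclude that

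$$k=I+O(\sqrt I).\tag{17}$$

**Step 4: The ladder.** For $i>k$, put $y_i=x_i-\bar x>0$. Then $\Lambda(x_i)\asymp e^{-\mu y_i}$, so (10) gives $u_i\le C$ and hence $s_i\asymp1$. Lemma 1 gives $n_i\asymp N(x_i)$ for every model. For $k<i<K$, Shift therefore yields

$$e^{w_{i+1}/\alpha}\asymp\frac{n_{i+1}}{n_i}\asymp e^{\mu y_i},\qquad\text{that is,}\qquad y_{i+1}=Ry_i+O(1).\tag{18}$$

For the same $i$, Merge yields $y_{i+1}-y_i\ge c$, since its load $u$ is at most $u_i$.

If $k<K$, the ladder starts at $y_{k+1}=O(1)$. When $\bar x\ge0$, this holds because cell $k+1$ contains $\bar x$. When $\bar x<0$, we have $k=0$. Then either $x_1\le1$, or Split at $y=1$ has $u\ge c\lambda\ge c$ and gives $x_1\le C$.

So within $O(1)$ steps, the sequence $y_i$ either ends or passes a large fixed constant, and by (18) it passes that constant by a bounded amount. From then on, iterating (18) shows that it is of order $R^j$ after $j$ further steps. Consequently

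$$K-k=\log_R\big(1+(X-\bar x)_+\big)+O(1),$$

which is also true when $k=K$. Replacing $(X-\bar x)_+$ by $X$ changes the logarithm by at most $\log_R(1+|\bar x|)=O(\sqrt I)$. Together with (17) and $X\asymp\ln E$, this proves the formula for $K^*$.

Finally, if $\delta$ is fixed, then $\Lambda(x)\asymp e^{-\mu x}$ for all $x\ge0$, and (10) gives $s_i\asymp1$ for every model. Shift then gives $n_{i+1}\asymp n_ie^{\mu x_i}\asymp n_i^R$ for all $i<K^*$. ∎
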